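# A Short Proof of the NP–PSPACE Gap for the Modal Logics Axiomatized by T, D, 4, and 5

Claude

*Autonomous unpublished manuscript*

### Abstract

Consider modal logic with one modal operator and infinitely many primitive propositions, interpreted over the Kripke structures that satisfy a chosen subset of four conditions: reflexivity, seriality, transitivity, and the Euclidean property. Halpern and Rêgo, building on Ladner's work, showed that satisfiability is *NP*-complete if the Euclidean property is among those chosen, and *PSPACE*-complete otherwise. We give a short proof of the whole statement, including the parts usually quoted from Ladner. It assumes only the classical completeness results for propositional satisfiability and quantified Boolean formulas, and it uses no tableau calculus or loop checking.

## 1 Introduction

The complexity theory of modal satisfiability goes back to Ladner [1977], who proved *PSPACE*-completeness for K, T, and S4, and *NP*-completeness for S5. Halpern and Rêgo [2006] identified negative introspection as the dividing line. Their theorem concerns the logics obtained from the basic normal logic K by adding any selection of the following axioms:

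- T. $K\varphi \Rightarrow \varphi$ (knowledge)
- D. $\neg K\mathit{false}$ (consistency)
- 4\. $K\varphi \Rightarrow KK\varphi$ (positive introspection)
- 5\. $\neg K\varphi \Rightarrow K\neg K\varphi$ (negative introspection)

Given infinitely many primitive propositions, satisfiability is *NP*-complete when 5 is selected and *PSPACE*-complete when it is not. This is the theorem proved here. (A later version of their paper [Halpern and Rêgo 2007] also treats arbitrary extensions of K5, which we do not consider.)

Halpern and Rêgo give the details of the *NP* upper bound for K5. The other cases are quoted from earlier work or obtained by indicated modifications. A complete proof along those lines also needs tableau procedures for the logics without 5, and Ladner's encoding of quantified Boolean formulas (see [Halpern and Moses 1992; Blackburn, de Rijke, and Venema 2001]). We shorten each of the three components.

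The main saving is in the *PSPACE* upper bound. The usual tableau for a transitive logic remembers its current branch and stops at repetitions. One must then bound the length of a branch and turn the repetitions into cycles of a model. We instead use Pratt's [1979] elimination of types, which Pan, Sattler, and Vardi [2002] apply to K. As ordinarily implemented, it stores exponentially many types. However, linearly many rounds suffice in all six logics without 5, so a plain recursion decides whether a type survives. For K, this reflects the familiar bound by modal depth. For the transitive logics we use, as Ladner does, the fact that knowledge grows along edges. The point is that two types with the same knowledge are eliminated in the same round, so along a chain of eliminations the growth is *strict*. This observation replaces loop checking altogether.

For the lower bound we keep Ladner's level markers, but use a one-line recursion in place of his several families of constraints (compare [Blackburn, de Rijke, and Venema 2001, Theorem 6.50]). No constraints are needed to make levels exclusive or to copy truth values from one level to the next, and no quantifier tree has to be extracted from a model. Fixing a literal by a string of modal operators is a known device for K (see, for example, [Hemaspaandra 2001]). Related streamlined reductions are given by Švejdar [2003] for intuitionistic logic and by Das and Marin [2022] for K. The one below covers all six logics at once.

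The *NP* upper bound stays closest to earlier work. Selecting witnesses is Ladner's method for S5, and the shape of Euclidean structures is well known [Nagle and Thomason 1985; Kazakov and Pratt-Hartmann 2009]. Like Hemaspaandra and Schnoor [2008], we use the fact that deleting states preserves universal conditions. Keeping one suitably chosen witness per formula then handles every Euclidean case, with no normal forms for the individual logics.

## 2 Modal Logic: Notation and Background

Formulas are built from a countably infinite set $\Phi$ of primitive propositions using $\neg$, $\wedge$, and $K$. (That $\Phi$ is infinite is the usual, often tacit, assumption in these results; see [Halpern 1995].) The connectives $\vee$ and $\Rightarrow$ are the standard abbreviations, and $\mathit{false}$ is $p \wedge \neg p$ for a fixed $p \in \Phi$. We write $L\psi$ for $\neg K\neg\psi$, and $K^j\psi$ for $\psi$ preceded by $j$ copies of $K$. The length of $\varphi$ is $|\varphi|$, and its *depth* is the greatest nesting of $K$ in it.

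A *Kripke structure* $M = (S,\pi,\mathcal K)$ has a nonempty set $S$ of states, a truth assignment $\pi(u)$ to $\Phi$ for each $u \in S$, and a binary relation $\mathcal K$ on $S$. The set of successors of $u$ is $\mathcal K(u)$. Primitive propositions are evaluated by $\pi$, the Boolean connectives have their usual meaning, and

$$(M,u) \models K\psi \quad\text{iff}\quad (M,v) \models \psi \text{ for all } v \in \mathcal K(u).$$

We name four conditions on $\mathcal K$, each required to hold for all states $u$ and $v$:

- $r$ (reflexive): $u \in \mathcal K(u)$;
- $s$ (serial): $\mathcal K(u) \neq \emptyset$;
- $t$ (transitive): if $v \in \mathcal K(u)$, then $\mathcal K(v) \subseteq \mathcal K(u)$;
- $e$ (Euclidean): if $v \in \mathcal K(u)$, then $\mathcal K(u) \subseteq \mathcal K(v)$.

For $C \subseteq \{r,e,t,s\}$, the structures meeting the conditions in $C$ form the class $\mathcal M^C$. A formula is *satisfiable in* $\mathcal M^C$ if it holds at some state of some member of that class. By the standard completeness theorem [Fagin, Halpern, Moses, and Vardi 1995], the conditions $r,s,t,e$ match the axioms T, D, 4, 5, respectively. We work only with the classes $\mathcal M^C$.

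The proof relies on just two outside results.

**Theorem 2.1:** *Under polynomial-time many-one reductions:*

*(a)* [Cook 1971] *satisfiability of propositional formulas is NP-complete;*

*(b)* [Stockmeyer and Meyer 1973] *truth of formulas $Q_1p_1 \ldots Q_np_n\,\theta$, where each $Q_i$ is $\forall$ or $\exists$ and $\theta$ is a propositional formula over $p_1,\ldots,p_n$, is PSPACE-complete.*

## 3 The Result and Its Proof

**Theorem 3.1:** [Halpern and Rêgo 2006] *Let $\Phi$ be countably infinite and let $C \subseteq \{r,e,t,s\}$. Satisfiability in $\mathcal M^C$ is NP-complete when $e \in C$, and PSPACE-complete when $e \notin C$.*

**Proof:** For the upper bounds, fix an input $\varphi$. Let $\Sigma$ consist of all subformulas of $\varphi$ and of $K\mathit{false}$. The latter formula is included because seriality says exactly that $K\mathit{false}$ fails everywhere. Call the members of $\Sigma$ of the form $K\psi$ the *$K$-formulas*, and let $m$ be their number. Then $m \le |\varphi|$, and $\varphi$ has depth at most $m$.

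We begin with the Euclidean case.

**Lemma 3.2:** *If $e \in C$ and $\varphi$ is satisfiable in $\mathcal M^C$, then it is satisfiable in a member of $\mathcal M^C$ with at most $m+1$ states.*

**Proof:** Let $M \in \mathcal M^C$ and $(M,u) \models \varphi$. Put $A = \mathcal K(u)$. If $A$ is empty, put $B = \emptyset$; otherwise fix $v \in A$ and put $B = \mathcal K(v)$. By $e$, we have $A \subseteq B$. Moreover, $\mathcal K(w) = B$ for every $w \in B$. Indeed, $e$ gives $B \subseteq \mathcal K(w)$; hence $v \in \mathcal K(w)$, and $e$ gives $\mathcal K(w) \subseteq B$.

For each $K$-formula $K\psi$ such that $\psi$ fails somewhere in $B$, choose a state $w_\psi \in B$ where it fails, *taking $w_\psi$ from $A$ if possible*. Let $N$ be the restriction of $M$ to $u$ and the chosen states.

By induction on formulas, each member of $\Sigma$ has the same truth value in $N$ as in $M$ at every state $x$ of $N$. Only the step for $K\psi$ needs comment. If $K\psi$ holds at $x$ in $M$, then $\psi$ holds at all the remaining successors of $x$. If it fails, then, since $\mathcal K(x)$ is $A$ or $B$, the state $w_\psi$ exists and lies in $\mathcal K(x)$. So $K\psi$ fails at $x$ in $N$ too.

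Thus $(N,u) \models \varphi$. Every restriction preserves $r$, $e$, and $t$. This one also preserves $s$, since it preserves the truth value of $K\mathit{false}$. ∎

For $e \in C$, we can therefore guess a structure with at most $m+1$ states, recording only the propositions in $\varphi$. In polynomial time we check the conditions in $C$ and evaluate the subformulas of $\varphi$, shortest first, at all states. So the problem is in *NP*. A single state with a loop meets all four conditions, so a propositional formula is satisfiable in $\mathcal M^C$ iff it is propositionally satisfiable. Theorem 2.1(a) gives *NP*-hardness.

From now on, suppose that $e \notin C$. A *type* is a set $a \subseteq \Sigma$ such that

- for $\neg\psi \in \Sigma$, we have $\neg\psi \in a$ iff $\psi \notin a$;
- for $\psi\wedge\chi \in \Sigma$, we have $\psi \wedge \chi \in a$ iff $\psi,\chi \in a$;
- if $r \in C$, then $K\psi \in a$ implies $\psi \in a$;
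- if $s \in C$, then $K\mathit{false} \notin a$.

For types $a$ and $b$, write $a \to b$ if, for every $K\psi \in a$, we have $\psi \in b$ and, when $t \in C$, also $K\psi \in b$. This relation is reflexive if $r \in C$ and transitive if $t \in C$. A *witness* for a $K$-formula $K\psi$ missing from $a$ is a type $b$ with $a \to b$ and $\psi \notin b$. Let $T_0$ be the set of all types, and let

$$T_{k+1} = \{a \in T_0 : \text{every } K\text{-formula missing from } a \text{ has a witness in } T_k\}.$$

By induction, $T_0 \supseteq T_1 \supseteq \cdots$. Notice that whether a type belongs to $T_k$ depends only on which $K$-formulas it contains.

**Lemma 3.3:** *If $t \in C$, then $T_k = T_m$ for all $k \ge m$.*

**Proof:** It suffices to show that a type $a \in T_k \setminus T_{k+1}$ misses more than $k$ of the $K$-formulas. We use induction on $k$. Some $K$-formula missing from $a$ has no witness in $T_k$, which settles the case $k=0$. If $k > 0$, that formula does have a witness $b \in T_{k-1}$, because $a \in T_k$. Then $b \in T_{k-1} \setminus T_k$, so $b$ misses at least $k$ of the $K$-formulas. Since $a \to b$, every $K$-formula missing from $b$ is missing from $a$. The two types cannot miss exactly the same ones, since $a \in T_k$ and $b \notin T_k$. So $a$ misses more than $k$. ∎

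**Lemma 3.4:** *For $e \notin C$, the formula $\varphi$ is satisfiable in $\mathcal M^C$ iff it belongs to a type in $T_m$.*

**Proof:** Let $M \in \mathcal M^C$, and let $a_u$ be the set of members of $\Sigma$ true at state $u$. Then $a_u$ is a type, and $v \in \mathcal K(u)$ implies $a_u \to a_v$. If $K\psi$ is missing from $a_u$, then $\psi$ fails at some $v \in \mathcal K(u)$, and $a_v$ is a witness. By induction on $k$, all the types $a_u$ lie in every $T_k$. This proves the "only if" direction.

For the converse, define the *rank* of a type by $\rho(a) = \sup\{k : a \in T_k\}$, with the convention $\infty - 1 = \infty$. If $\rho(a) > 0$, each $K$-formula missing from $a$ has a witness of rank at least $\rho(a) - 1$. (For infinite rank, this holds because the decreasing sequence of finite sets $T_k$ is eventually constant.) Let $M$ have the types as its states, with $p$ true at $a$ iff $p \in a$, and with

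$$\mathcal K(a) = \begin{cases} \{b : a \to b \text{ and } \rho(b) \ge \rho(a) - 1\} & \text{if } \rho(a) > 0,\\ \{a\} & \text{if } \rho(a) = 0.\end{cases}$$

We claim that, whenever $\chi \in \Sigma$ has depth at most $\rho(a)$,

$$(M,a) \models \chi \quad\text{iff}\quad \chi \in a.$$

The proof is by induction on $\chi$, and the propositional cases follow from the definitions. If $\chi = K\psi$, then $\rho(a) > 0$, and the induction hypothesis applies to $\psi$ at every successor of $a$. If $K\psi \in a$, all these successors contain $\psi$. If $K\psi \notin a$, one of them is a witness and omits $\psi$. This proves the claim. In particular, $\varphi$ holds at any type in $T_m$ that contains it.

If $r \in C$, then $\mathcal K$ is reflexive, because $\to$ is. If $s \in C$, then $\mathcal K$ is serial, because each type of positive rank has a successor witnessing $K\mathit{false}$. This finishes the proof unless $t \in C$. In that case, by Lemma 3.3, $T_m$ consists of the types of infinite rank, and so contains all successors of its members. Restricting $M$ to $T_m$ therefore preserves truth, reflexivity, and seriality. On $T_m$, the relation $\mathcal K$ is just $\to$, which is transitive. ∎

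The definition of $T_k$ is itself the algorithm. To test whether $a \in T_k$, first check that $a$ is a type. If $k>0$, then for each $K$-formula missing from $a$, run through the subsets of $\Sigma$ in search of a witness in $T_{k-1}$, testing membership recursively and reusing space. Starting from $k = m$, there are at most $m+1$ active calls. Each stores two subsets of $\Sigma$ and two counters. Trying in turn every $a \subseteq \Sigma$ that contains $\varphi$ thus decides satisfiability in deterministic polynomial space.

It remains to prove *PSPACE*-hardness. Let $\beta = Q_1p_1 \ldots Q_np_n\,\theta$ be as in Theorem 2.1(b), and take new primitive propositions $q_1,\ldots,q_n$. Let $\circ_i$ be $\wedge$ if $Q_i = \forall$, and $\vee$ if $Q_i = \exists$. Put $\varphi_n = \theta$ and, for $i = n,\ldots,1$,

$$\varphi_{i-1} = \Big(L(q_i \wedge K^{n-i}p_i) \;\circ_i\; L(q_i \wedge K^{n-i}\neg p_i)\Big) \wedge K(q_i \Rightarrow \varphi_i).$$

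Since $\varphi_i$ is used only once in $\varphi_{i-1}$, the formula $\varphi_0$ has $O(n^2 + |\theta|)$ symbols and can be computed in polynomial time.

**Lemma 3.5:** *(a) If $\beta$ is true, then $\varphi_0$ is satisfiable in a reflexive, transitive structure. (b) If $\varphi_0$ is satisfiable in any structure, then $\beta$ is true.*

**Proof:** A *position* is a sequence $(\ell_1,\ldots,\ell_i)$, where $0 \le i \le n$ and each $\ell_j$ is $p_j$ or $\neg p_j$. It is *winning* if $Q_{i+1}p_{i+1} \ldots Q_np_n\,\theta$ is true under the assignment that makes its entries true. Thus $\beta$ is true iff the empty position is winning. A position of length $i-1$ is winning iff both of its one-step extensions are (when $Q_i = \forall$), or at least one is (when $Q_i = \exists$).

For (a), take the winning positions as states. Let $\mathcal K(\sigma)$ consist of the states extending $\sigma$, including $\sigma$ itself. This relation is reflexive and transitive. Make $q_i$ true exactly at the states of length $i$, and $p_i$ true exactly at the states having $p_i$ as an entry. An entry $\ell$ of $\sigma$ is true at every state extending $\sigma$, so $K^j\ell$ holds at $\sigma$ for all $j$.

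We show by downward induction that $\varphi_i$ holds at every state of length $i$. For $i = n$, this is the definition of winning. At a state of length $i-1$, the winning one-step extensions give the first conjunct of $\varphi_{i-1}$, and the induction hypothesis gives the second. So $\varphi_0$ holds at the empty position.

For (b), fix any structure. We show by downward induction on $i$ that a position $(\ell_1,\ldots,\ell_i)$ is winning whenever some state satisfies all of

$$\varphi_i,\quad K^{n-i}\ell_1,\quad \ldots,\quad K^{n-i}\ell_i.$$

For $i = n$, the state satisfies $\theta,\ell_1,\ldots,\ell_n$, so the position is winning. Now suppose that $u$ satisfies $\varphi_{i-1}$, and also $K^{n-i+1}\ell_j$ for all $j < i$. Consider any $\ell_i \in \{p_i,\neg p_i\}$ such that $u$ has a successor satisfying $q_i \wedge K^{n-i}\ell_i$. That successor also satisfies $\varphi_i$ and each $K^{n-i}\ell_j$ with $j<i$, so $(\ell_1,\ldots,\ell_i)$ is winning. The first conjunct of $\varphi_{i-1}$ supplies such a successor for both choices of $\ell_i$ if $Q_i = \forall$, and for at least one if $Q_i = \exists$. Hence $(\ell_1,\ldots,\ell_{i-1})$ is winning. The case $i = 0$ is (b). ∎

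A reflexive, transitive structure is also serial, so it lies in $\mathcal M^C$ whenever $e \notin C$. For each such $C$, Lemma 3.5 shows that $\beta$ is true iff $\varphi_0$ is satisfiable in $\mathcal M^C$. Theorem 2.1(b) gives *PSPACE*-hardness, completing the proof of Theorem 3.1. ∎
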